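\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\regret}{\mathsf{Regret}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Local-Regret Guarantee for\\
Difference-of-Convex Compositions with Smooth Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

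\begin{document}
\maketitle

\begin{abstract}
We consider online optimization in which every loss, as well as the constraint function, is a difference of convex functions composed with a smooth mapping. Ji, Pang and Xu (2026) bounded the local regret and the number of inner iterations of a time-smoothed proximal linear algorithm for this problem. We give a simpler proof, in which both bounds come from one inequality comparing the proximal steps of two rounds. Comparison with the previous round gives the regret bound. Comparison with round zero, whose proximal mapping is the identity, gives the descent behind the iteration bound. A single linearization estimate handles both the losses and the constraint. The argument halves the threshold on the proximal parameter and removes an additive term from the iteration bound, and the new threshold and the constant in that bound are sharp. We also give a short proof of the accompanying tangent-cone characterization.

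\medskip
\noindent\emph{Key words:} online optimization, local regret, proximal linear method, difference-of-convex programming
\end{abstract}

\section{Introduction}

We consider online learning with losses of the form
\[
x\mapsto f(\theta(x))-g(\theta(x)),
\]
with $f,g$ convex and $\theta$ smooth, over a region cut out by one more function of this form. Following \citet{jpx}, we call these \emph{CDCS functions} (compositions of difference-of-convex functions with smooth mappings). Examples include smooth losses with convex regularizers and difference-of-convex (DC) surrogates for sparsity. Neither the losses nor the region need be convex. The learner is therefore judged by \emph{local regret}, which measures how far each prediction is from being stationary for the average of the last $w$ losses.

The main theorem of \citet[Theorem~2]{jpx} says that a proximal linear algorithm has local regret $O(T/w^2)$ over $T$ rounds and makes $O(Tw+w^2)$ inner iterations, each of which is a convex program. Its proof rests on three separate analyses: the iterates stay feasible, the proximal step changes little from one round to the next, and each inner iteration decreases the averaged loss.

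Our observation is that the third analysis is a case of the second. Before any loss is revealed, the averaged loss is zero and the proximal step does not move. The inequality that compares the step of round $t$ with that of round $t-1$ can equally well compare it with that of round $0$, and it then says that the convex model of the loss decreases. What is left is to bound a CDCS function by its model. This takes one line if $g$ is replaced by its tangent \emph{before} $\theta$ is linearized, and the same line gives feasibility.

\subsection{Contributions}

\begin{enumerate}
\item We prove both parts of the main theorem of \citet{jpx}, for the same algorithm and under the same assumptions; see Theorem~\ref{thm:main}. The whole argument consists of Lemmas~\ref{lem:model} and~\ref{lem:compare} and the two paragraphs after the theorem. It uses one linearization estimate in place of four, and one inequality about minimizers in place of two. Table~\ref{tab:compare} lists the steps that disappear.

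\item The simpler proof gives a stronger statement. With $\rho=(L_f+L_g)\beta_\theta$, the condition $\mu>\rho$ on the proximal parameter becomes $\mu>\rho/2$, and the iteration bound loses its $w^2$ term. Examples~\ref{ex:threshold} and~\ref{ex:constant} show that the threshold and the constant in the iteration bound cannot be lowered.

\item We reprove the other theorem of that paper, the tangent-cone characterization, by one chain of inclusions; see Theorem~\ref{thm:cone}. No explicit sequence of directions and step lengths has to be built. The proof of Theorem~\ref{thm:main} does not use this result.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{7.3cm}>{\raggedright\arraybackslash}p{5.5cm}@{}}
\toprule
Step & \citet{jpx} & This paper\\
\midrule
Feasibility & Three-term splitting of the constraint, with one linearization estimate for each of its convex parts & Lemma~\ref{lem:model}\\[3pt]
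Regret & Perturbation inequality for consecutive rounds, expanded term by term & Lemmas~\ref{lem:model} and~\ref{lem:compare}, with $r=t-1$\\[3pt]
Descent & Two more linearization estimates and a separate optimality inequality, joined in a four-step chain & The same two lemmas, with $r=0$\\[3pt]
Counting & Separate bounds on descent, drift of the window and terminal value & Each loss telescopes while it is in the window\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem.}\label{tab:compare}
\end{table}

\subsection{Organization}

Section~\ref{sec:setting} describes the problem, the regret measure and the algorithm. Section~\ref{sec:analysis} proves the model inequality (Section~\ref{sec:model}), the tangent-cone characterization (Section~\ref{sec:cone}) and the main theorem (Section~\ref{sec:main}), and then specializes to a fixed loss (Section~\ref{sec:offline}). The appendix proves the two textbook inequalities on which the main theorem relies.

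\subsection{Related work}

The closest work is \citet{jpx}, which contains the only earlier proof of the theorem that we know. The tools in our proof are all known, and they come from two lines of research. What we add is the way they are combined.

\textbf{Online learning.}
Local regret and the time-smoothed algorithm are due to \citet{hazan}, for smooth losses on a convex set. So is the overall plan, which we keep: stability of the residual bounds the regret, and descent bounds the work. Their descent constant is the one we obtain for CDCS problems. \citet{hmc} add a fixed convex regularizer, and \citet{hallak} studies that model without a window, under a variation budget. In these papers the time-varying part of the loss is smooth and the feasible set is convex, so their results do not cover the present setting. \citet{hazan}, \citet{hallak} and \citet{jpx} all treat stability and descent as separate facts.

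\textbf{Offline non-convex non-smooth optimization.}
Replacing $g$ by its tangent is the basic step of the DC algorithm \citep{dca}, which \citet{lethi} extend to CDCS functions. For $g=0$, the inequality in Lemma~\ref{lem:model} is the usual proximal linear estimate, and the use of strong convexity to obtain descent is also standard; see \citet[Lemma~3.2 and Proposition~3.3]{dp}. Working with models instead of their formulas is the viewpoint of \citet{dd}. Keeping iterates feasible through convex majorants of the constraints goes back to \citet{marks}, and quadratic majorants are used by \citet{mba}. Lemma~\ref{lem:compare} is a classical perturbation argument \citep[Section~4.4]{bs}. It underlies algorithmic stability \citep{be}, which \citet{deng} apply to minibatch proximal linear steps. Its case $r=t-1$ appears in \citet{jpx}, and our proof of Part~(i) is theirs, written in terms of models. Finally, the pointwise Slater condition for DC constraints is from \citet{pra}, and our proof of Theorem~\ref{thm:cone} follows the textbook route from a strictly feasible direction to Abadie's constraint qualification.

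\section{Setting}\label{sec:setting}

The problem and the algorithm in this section are those of \citet{jpx}. Only the notation differs.

\subsection{Preliminaries from variational analysis}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, $J\theta$ for the Jacobian of a mapping $\theta$, and
\[
\theta^x(z)=\theta(x)+J\theta(x)(z-x)
\]
for its linearization at $x$.

We use two elementary inequalities. If $J\theta$ is $\beta$-Lipschitz on the segment $[x,z]$, then
\begin{equation}\label{eq:taylor}
\norm{\theta(z)-\theta^x(z)}\le\tfrac{\beta}{2}\norm{z-x}^2 .
\end{equation}
If $F:\R^n\to\R$ is $\mu$-strongly convex with $\mu>0$, and $K$ is a nonempty closed convex set, then $F$ has a unique minimizer $a$ on $K$, and
\begin{equation}\label{eq:growth}
F(z)-F(a)\ge\tfrac{\mu}{2}\norm{z-a}^2\qquad(z\in K).
\end{equation}

The following is needed only in Section~\ref{sec:cone}. The tangent cone $\T_A(x)$ of a set $A$ at $x\in A$ consists of the limits of $(z_k-x)/\varepsilon_k$ with $z_k\in A$ and $\varepsilon_k\downarrow0$. It is closed \citep[Proposition~6.2]{rw}. For a convex function $H:\R^n\to\R$, the directional derivative $H'(x;\cdot)$ is finite and sublinear, hence continuous, and $H'(x;z-x)\le H(z)-H(x)$ \citep[Theorems~23.1 and~23.4]{rock}.

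\subsection{The cost functions and the feasible region}

\begin{definition}\label{def:fav}
Let $f,g:\R^m\to\R$, $\theta:\R^n\to\R^m$ and $\A\subseteq\R^n$. The tuple $(f,g,\theta,\A)$ is \emph{favorable} with parameters $(L_f,L_g,\beta_\theta,L_\theta,M)$ if
\begin{itemize}
\item $f$ is convex and $L_f$-Lipschitz, and $g$ is convex, differentiable and $L_g$-Lipschitz;
\item on the convex hull of $\A$, the mapping $\theta$ is differentiable, $J\theta$ is $\beta_\theta$-Lipschitz, and $\norm{J\theta}\le L_\theta$;
\item $|(f-g)\circ\theta|\le M$ on $\A$.
\end{itemize}
\end{definition}

In round $t=1,\dots,T$ the learner chooses $x_t\in\X$ and is then shown the loss $\ell_t$, where
\[
\ell_t=(f_t-g_t)\circ\theta_t,\qquad
\X=\{x\in\R^n: c(x)\le0\},\qquad c=(\phi-\psi)\circ\zeta .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
Every $(f_t,g_t,\theta_t,\X)$ is favorable with parameters $(L_f,L_g,\beta_\theta,L_\theta,M)$, and $(\phi,\psi,\zeta,\R^n)$ is favorable with parameters $(L_\phi,L_\psi,\beta_\zeta,L_\zeta,\infty)$.
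\end{assumption}

We abbreviate
\[
L=(L_f+L_g)L_\theta,\qquad \rho=(L_f+L_g)\beta_\theta,\qquad \kappa=(L_\phi+L_\psi)\beta_\zeta .
\]

\paragraph{Time-smoothed cost functions.}
Fix a window length $w\in\mathbb{N}$ and let $f_s,g_s,\theta_s,\ell_s$ be zero for $s\le0$. For $0\le t\le T$, put
\[
\Phi_t=\frac1w\sum_{s=t-w+1}^{t}\ell_s .
\]

\subsection{Local regret}

The \emph{model} of $\ell=(f-g)\circ\theta$ at $x$ is
\begin{equation}\label{eq:modeldef}
\ell^x(z)=f(\theta^x(z))-g(\theta(x))-\inner{\nabla g(\theta(x)),\,J\theta(x)(z-x)} .
\end{equation}
It is convex in $z$, and $\ell^x(x)=\ell(x)$. This defines $\ell_s^x$ and $c^x$, and we let $\Phi_t^x=\frac1w\sum_{s=t-w+1}^t\ell_s^x$. For $x\in\X$, the \emph{cushioned linearization set}
\[
\Lt(x)=\Bigl\{z\in\R^n: c^x(z)+\tfrac{\kappa}{2}\norm{z-x}^2\le0\Bigr\}
\]
is closed and convex, and contains $x$. So for $\mu>0$ the proximal mapping and its residual,
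\begin{equation}\label{eq:prox}
S_t(x)=\argmin_{z\in\Lt(x)}\Bigl\{\Phi_t^x(z)+\tfrac{\mu}{2}\norm{z-x}^2\Bigr\},
\qquad G_t(x)=\mu\,(S_t(x)-x),
\end{equation}
are well defined on $\X$. They are the mappings $S_t^\mu$ and $G_t^\mu$ of \citet{jpx}, whose subproblem differs from \eqref{eq:prox} only by a term that does not depend on $z$. The \emph{local regret} is
\[
\regret_T=\sum_{t=1}^T\norm{G_t(x_t)}^2 .
\]
We allow $t=0$ in \eqref{eq:prox}. Since $\Phi_0^x=0$ and $x\in\Lt(x)$,
\begin{equation}\label{eq:zero}
S_0(x)=x,\qquad G_0(x)=0 .
\end{equation}

\subsection{The algorithm}

In each round, Algorithm~\ref{alg} applies $S_t$ until the residual is small. We write $\tau_t$ for the number of iterations of the while loop in round $t$.

\begin{algorithm}[H]
\caption{Time-smoothed proximal linear algorithm \citep{jpx}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w\in\mathbb{N}$, $\delta>0$, $\mu>0$, $x_1\in\X$
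\For{$t=1,\dots,T$}
\State Play $x_t$, observe $(f_t,g_t,\theta_t)$, and set $z\gets x_t$
\While{$\norm{G_t(z)}>\delta/w$}
\State $z\gets S_t(z)$
\EndWhile
\State $x_{t+1}\gets z$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

The proof of the main theorem is contained in Sections~\ref{sec:model} and~\ref{sec:main}. A reader interested only in that theorem can skip Section~\ref{sec:cone}.

\subsection{The model inequality}\label{sec:model}

The next lemma is the only estimate in the proof of the main theorem that looks inside a CDCS function.

\begin{lemma}\label{lem:model}
Let $(f,g,\theta,\A)$ be favorable, $\ell=(f-g)\circ\theta$ and $x\in\A$. Then $\ell^x$ is $(L_f+L_g)L_\theta$-Lipschitz, and
\[
\ell(z)\le\ell^x(z)+\tfrac12(L_f+L_g)\beta_\theta\norm{z-x}^2\qquad(z\in\A).
\]
\end{lemma}

\begin{proof}
Let $h(y)=f(y)-g(\theta(x))-\inner{\nabla g(\theta(x)),y-\theta(x)}$, so that $\ell^x=h\circ\theta^x$. Since $\norm{\nabla g}\le L_g$, the function $h$ is $(L_f+L_g)$-Lipschitz, which gives the first claim. Since $g$ is convex, $f-g\le h$. Hence
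\[
\ell(z)\le h(\theta(z))\le h(\theta^x(z))+(L_f+L_g)\norm{\theta(z)-\theta^x(z)},
\]
and \eqref{eq:taylor} gives the second claim.
\end{proof}

Applying the lemma to $c$, and averaging it over the losses in a window, we get
\begin{equation}\label{eq:model}
\Lt(x)\subseteq\X
\qquad\text{and}\qquad
\Phi_t(z)\le\Phi_t^x(z)+\tfrac{\rho}{2}\norm{z-x}^2\qquad(x,z\in\X).
\end{equation}
In particular, all iterates of Algorithm~\ref{alg} lie in $\X$.

\subsection{Tangent cone characterization}\label{sec:cone}

The following is Theorem~1 of \citet{jpx}, who use it to show that zeros of $G_t$ are stationary points. Their hypothesis $\zeta(x)\in\operatorname{int}\operatorname{dom}\phi$ holds automatically, because $\phi$ is finite.

\begin{theorem}[Tangent cone characterization]\label{thm:cone}
Let $c(x)=0$, and put
\[
p(d)=\phi'(\zeta(x);J\zeta(x)d)-\inner{\nabla\psi(\zeta(x)),J\zeta(x)d}.
\]
Then $\Lt(x)\subseteq\X$. If $p(d^0)<0$ for some $d^0$, then
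\[
\T_{\Lt(x)}(x)=\T_{\X}(x)=\{d:p(d)\le0\}.
\]
\end{theorem}

\begin{proof}
The inclusion is in \eqref{eq:model}. The convex function $H(z)=c^x(z)+\frac\kappa2\norm{z-x}^2$ has $H(x)=0$ and $H'(x;\cdot)=p$. Also $H(z)=c(z)+o(\norm{z-x})$, because $\phi$ is Lipschitz and $\zeta$ and $\psi\circ\zeta$ are differentiable. As tangent cones are closed, it is enough to show that
\[
\{p<0\}\subseteq\T_{\Lt(x)}(x)\subseteq\T_\X(x)\subseteq\{p\le0\}\subseteq\operatorname{cl}\{p<0\}.
\]
The first inclusion holds because $p(d)<0$ gives $H(x+\varepsilon d)<0$ for small $\varepsilon>0$. The second follows from $\Lt(x)\subseteq\X$. For the third, let $z_k\in\X$, $\varepsilon_k\downarrow0$ and $(z_k-x)/\varepsilon_k\to d$. Then $p(z_k-x)\le H(z_k)=c(z_k)+o(\varepsilon_k)\le o(\varepsilon_k)$, and dividing by $\varepsilon_k$ gives $p(d)\le0$ in the limit. For the fourth, $p(d)\le0$ gives $p(d+\varepsilon d^0)\le p(d)+\varepsilon p(d^0)<0$ for all $\varepsilon>0$.
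\end{proof}

\subsection{Local-regret guarantee}\label{sec:main}

At a given point $x$, the subproblems of all rounds share the same feasible set and the same quadratic term. Any two of them can therefore be compared.

\begin{lemma}\label{lem:compare}
Let $x\in\X$, $0\le r,t\le T$ and $\Delta=\Phi_t^x-\Phi_r^x$. Then
\[
\mu\norm{S_t(x)-S_r(x)}^2\le\Delta(S_r(x))-\Delta(S_t(x)).
\]
\end{lemma}

\begin{proof}
Let $F_t$ and $F_r$ be the objectives in \eqref{eq:prox}, with minimizers $a=S_t(x)$ and $b=S_r(x)$ on $\Lt(x)$. By \eqref{eq:growth}, both $F_t(b)-F_t(a)$ and $F_r(a)-F_r(b)$ are at least $\frac\mu2\norm{a-b}^2$. Add them and use $F_t-F_r=\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\mu>\rho/2$. Then every while loop of Algorithm~\ref{alg} terminates, and
\begin{enumerate}
\item[(i)] the local regret satisfies
\[
\regret_T\le T\Bigl(\frac{\delta+2L}{w}\Bigr)^2;
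\]
\item[(ii)] the number of inner iterations satisfies
\[
\sum_{t=1}^T\tau_t\le\frac{2M\mu^2}{\mu-\rho/2}\cdot\frac{Tw}{\delta^2}.
\]
\end{enumerate}
\end{theorem}

Termination is proved together with Part~(ii), which does not use Part~(i).

\begin{proof}[Proof of Part (i)]
Take $r=t-1$ in Lemma~\ref{lem:compare}. By Lemma~\ref{lem:model}, $\Delta=(\ell_t^x-\ell_{t-w}^x)/w$ is $(2L/w)$-Lipschitz, so
\[
\norm{G_t(x)-G_{t-1}(x)}=\mu\norm{S_t(x)-S_{t-1}(x)}\le 2L/w .
\]
The stopping rule, or \eqref{eq:zero} if $t=1$, gives $\norm{G_{t-1}(x_t)}\le\delta/w$. Hence $\norm{G_t(x_t)}\le(\delta+2L)/w$ in every round.
\end{proof}

\begin{proof}[Proof of Part (ii)]
Take $r=0$ in Lemma~\ref{lem:compare} and write $x^+=S_t(x)$. By \eqref{eq:zero} and \eqref{eq:model},
\[
\mu\norm{x^+-x}^2\le\Phi_t^x(x)-\Phi_t^x(x^+)\le\Phi_t(x)-\Phi_t(x^+)+\tfrac\rho2\norm{x^+-x}^2 .
\]
The loop moves from $x$ to $x^+$ only if $\norm{x^+-x}>\delta/(\mu w)$, so each iteration lowers $\Phi_t$ by at least $\gamma=(\mu-\rho/2)\,\delta^2/(\mu w)^2>0$. Since $|\Phi_t|\le M$ on $\X$, the loop terminates. The loss $\ell_s$ is in the window during rounds $s,\dots,\min\{s+w-1,T\}$, and its decreases over these rounds telescope:
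\[
\gamma\sum_{t=1}^T\tau_t
\le\sum_{t=1}^T\bigl[\Phi_t(x_t)-\Phi_t(x_{t+1})\bigr]
=\frac1w\sum_{s=1}^T\bigl[\ell_s(x_s)-\ell_s(x_{\min\{s+w,\,T+1\}})\bigr]
\le\frac{2MT}{w}.
\]
Dividing by $\gamma$ gives (ii).
\end{proof}

\begin{remark}[The original statement]
Theorem~2 of \citet{jpx} assumes $\mu>\rho$ and asserts, up to absolute constants, that
\[
\regret_T\lesssim T\Bigl(\frac{\delta+L}{w}\Bigr)^2,
\qquad
\sum_{t=1}^T\tau_t\lesssim\frac{M\mu^2}{\mu-\rho}\,\frac{w^2}{\delta^2}\Bigl(1+\frac Tw\Bigr).
\]
Theorem~\ref{thm:main} gives these bounds with constants $4$ and $2$, respectively.
\end{remark}

The next two examples show that the condition on $\mu$ and the constant in (ii) are sharp. In both, $n=m=1$, $f_t(y)=y$, $g_t=0$ and $x_1=1$. The constraint has $\phi(y)=|y|-1$, $\psi=0$, $\zeta(x)=x$ and $\kappa=0$. Thus $\Lt(x)=\X=[-1,1]$, and $S_t(x)$ is the projection of $x-\Phi_t'(x)/\mu$ onto $[-1,1]$.

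\begin{example}[Choice of $\mu$]\label{ex:threshold}
Let $w=1$ and $\theta_t(x)=\rho x^2/2$ with $\rho>0$. If $0<\mu\le\rho/2$, then $1-\rho/\mu\le-1$, so $S_1(\pm1)=\mp1$ and $|G_1(\pm1)|=2\mu$. For $\delta<2\mu$ the first while loop never ends.
\end{example}

\begin{example}[The iteration bound]\label{ex:constant}
Let $w$ be odd, $T>w$, $\mu=1$, $\delta<1$ and $\theta_t(x)=(-1)^tx$, so that $\rho=0$ and $M=1$. Each $\Phi_t$ is linear with slope $0$ or $\pm1/w$, so all iterates are integer multiples of $1/w$. For $t\ge w$ we have $\Phi_t(x)=(-1)^tx/w$, and the loop takes steps of length $1/w>\delta/w$ until it reaches the endpoint $(-1)^{t+1}$. Hence $\tau_t=2w$ for $t>w$, and $\sum_t\tau_t\ge2w(T-w)$. The bound in (ii) is $2Tw/\delta^2$, and the ratio of the two tends to $1$ as $T\to\infty$ and $\delta\uparrow1$.
\end{example}

Example~\ref{ex:constant} also lies in the setting of \citet{hmc}. It shows that the dependence on $T$ is unavoidable there too, so the horizon-free iteration bound in Theorem~3.2 of the arXiv version of that paper cannot hold as stated.

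\subsection{Implications for offline non-convex non-smooth optimization}\label{sec:offline}

For a single loss and an accuracy $\varepsilon>0$, take $T=w=1$, $\delta=\sqrt\varepsilon$ and $\mu>\rho/2$. By Theorem~\ref{thm:main}(ii), the algorithm reaches a feasible point with $\norm{G_1(x)}^2\le\varepsilon$ within $2M\mu^2/((\mu-\rho/2)\varepsilon)$ iterations. If $\rho>0$, this bound is smallest at $\mu=\rho$, where it equals $4M\rho/\varepsilon$. There is no need to repeat the loss or to sample a round at random.

\section{Concluding remarks}

Both guarantees for Algorithm~\ref{alg} come from comparing the proximal step of the current round with that of another round: the previous one for the regret, and round zero for the iteration count. The proof needs only convex Lipschitz models that are exact at the base point and bound the losses from above up to a quadratic term, together with closed convex sets $\Lt(x)$ that satisfy $x\in\Lt(x)\subseteq\X$ and do not depend on the round. Theorem~\ref{thm:main} therefore holds for any bounded losses that admit such models.

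\appendix
\section{Omitted Proofs}

Both inequalities below are textbook facts, which \citet{jpx} also use.

\subsection{Proof of inequality \eqref{eq:taylor}}
We have
\[
\theta(z)-\theta^x(z)=\int_0^1\bigl[J\theta(x+\lambda(z-x))-J\theta(x)\bigr](z-x)\,d\lambda,
\]
and the integrand has norm at most $\lambda\beta\norm{z-x}^2$. \qed

\subsection{Proof of inequality \eqref{eq:growth}}
The function $F$ is continuous and coercive, so it has a minimizer $a$ on $K$. For $z\in K$ and $0<\lambda<1$,
\[
0\le\frac{F(a+\lambda(z-a))-F(a)}{\lambda}\le F(z)-F(a)-\tfrac\mu2(1-\lambda)\norm{z-a}^2 .
\]
Letting $\lambda\downarrow0$ gives \eqref{eq:growth}, which implies uniqueness. \qed

\end{document}
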